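# The Exact Center Proximity Threshold for Clustering Amidst Background Noise

Claude

*Autonomous unpublished manuscript*

Many data sets consist of a few well-separated groups together with a diffuse background. Kushagra, Samadi and Ben-David [KSB] model this with two parameters. Each clustered point is more than $\alpha$ times closer to its own center than to any other center. The background may be arbitrarily large, but it is sparse in every ball whose radius is at most $\eta$ times the largest cluster radius. One data set can admit many such descriptions, which may disagree about which points are noise. The task is to build one hierarchical clustering tree that captures all of them, given the size $t$ of the smallest cluster.

For $\eta=1$, the main theorem of [KSB] solves this task when $\alpha\ge 2+\sqrt7\approx4.646$, and their lower bound excludes $\alpha\le2+\sqrt3\approx3.732$. We show that neither bound is tight: the threshold is $2+\sqrt5\approx4.236$. More generally, we determine the threshold for every $\eta$. It is

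$$
\alpha^*(\eta)=
\begin{cases}
\infty, & 0<\eta<1,\\[2pt]
1+\dfrac{1+\sqrt{1+4\eta}}{\eta}, & 1\le\eta\le3-\sqrt3,\\[6pt]
2+\sqrt3, & \eta\ge3-\sqrt3 .
\end{cases}
$$

For $\alpha\ge\alpha^*(\eta)$, we construct the tree in polynomial time. For $\alpha<\alpha^*(\eta)$, there are inputs on which no such tree exists.

We also settle the variant in which the radius is known, and the variant in which polynomially many trees are allowed. Both are solvable exactly when $\alpha\ge2+\sqrt3$ and $\eta\ge1$.

## 1 Related Work

Center proximity was introduced by Awasthi, Blum and Sheffet [ABS], who recover noiseless clusterings for $\alpha\ge3$ when the centers are data points. Balcan and Liang [BL] lowered this to $1+\sqrt2$. Angelidakis, Makarychev and Makarychev [AMM] solve all $2$-perturbation resilient instances, and Ben-David and Reyzin [BR] prove hardness for center proximity below $2$. In these results every point belongs to a cluster.

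Balcan, Blum and Vempala [BBV] allow outliers. They generate candidate clusters and then make the candidates laminar, a plan that our main algorithm also follows. Balcan, Liang and Gupta [BLG] give a faster method based on common neighbors and median tests. Both works need the total number of outliers to be a small fraction of the smallest cluster size. Ben-David and Haghtalab [BH] study center separation, again with a bound on the total amount of noise.

The closest work is [KSB], whose model we use. To our knowledge, its bounds were the best available for this problem.¹ Our faster algorithm for $\eta=1$ combines the test "two balls share $t/2$ points", used in [KSB] for center separation, with a sweep over radii as in robust single linkage [CD].

The constants $2+\sqrt3$ and $2+\sqrt5$ already occur in the geometry of noiseless clusterings. At the first, every point is closer to all of its own cluster than to any other cluster [ABS, BR]. At the second, the diameter of a cluster is at most its distance from the other clusters [ACMTW, Lemma 2.3]. Lemma 8 below is a form of these known inequalities. Our contributions are algorithms that use them under unboundedly many noise points, and the matching lower bounds.

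¹ We follow the numbering of the thesis-chapter version of [KSB], in which the two bounds are Theorems 12 and 14. Its outline quotes the lower bound as $\sqrt2+3$. That number exceeds $2+\sqrt5$, so by our Theorem 9 it must be a misprint.

### 1.1 Outline

Section 2 fixes the model. Section 3 describes a general linkage procedure. Section 4 applies it to center proximity and states the matching lower bounds. Section 5 gives a consequence for center separation. Short proofs follow their statements, and all other proofs are in the appendix.

## 2 Notation and definitions

Let $X$ be a set of $n$ data points in a metric space $(\mathbf M,d)$. As in [KSB], several data points may share a location, and cluster centers are data points. Throughout, $\alpha>1$, $\eta>0$, and $t\le n$ is a positive integer. We write $B(c,\rho)=\{x\in X:d(x,c)\le\rho\}$. A ball always comes with a specified center and radius.

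A *clustering* $\mathcal C_S=\{S_1,\dots,S_k\}$ is a partition of a set $S\subseteq X$, with centers $s_1,\dots,s_k\in X$. The points of $X\setminus S$ are its *noise*. We put

$$
r_i=\max_{x\in S_i}d(x,s_i),\qquad B_i=B(s_i,r_i),\qquad r(\mathcal C_S)=\max_i r_i,\qquad m(\mathcal C_S)=\min_i|S_i|.
$$

A *tree* on $X$ is a family of nonempty subsets of $X$, called nodes, in which any two are nested or disjoint. It includes $X$ and all singletons. A *pruning* is a partition of $X$ into nodes.

**Definition 1 (Capturing).** A tree *captures* $\mathcal C_S$ if it has a pruning whose nonempty intersections with $S$ are $S_1,\dots,S_k$.

Equivalently, for every $i$ there is a node $N_i$ with $N_i\cap S=S_i$. Indeed, no two such nodes are nested, so they are disjoint, and singletons complete them to a pruning.

**Definition 2 (Sparse noise [KSB]).** $\mathcal C_S$ has *$\eta$-sparse noise* if $|B\setminus S|<m(\mathcal C_S)/2$ for every ball $B$ of radius at most $\eta\, r(\mathcal C_S)$.

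**Definition 3 (Proximity and separation [KSB]).** A clustering with $\eta$-sparse noise has

- *$(\alpha,\eta)$-center proximity* if $\alpha\, d(x,s_i)<d(x,s_j)$ whenever $x\in S_i$ and $j\ne i$;
- *$(\lambda,\eta)$-center separation* if $d(s_i,s_j)>\lambda\, r(\mathcal C_S)$ whenever $j\ne i$.

Our algorithms use sparsity only for balls centered in $X$. In our lower bounds, sparsity holds for balls centered anywhere, and every center belongs to its own cluster.

## 3 Linkage of cores

The balls $B_i$ are natural candidates for nodes of the tree. However, other balls may touch two clusters, and chains of balls may join two clusters through the noise. We therefore trim each ball before using it. The trimming is governed by scores, through which each point ranks the balls that contain it.

**Definition 4 (Scored family).** A *scored family* is a finite collection $\mathcal B$ of balls, with a number $h_x(B)$ for each $B\in\mathcal B$ and $x\in B$, such that

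$$
d(x,y)\le h_x(B)\qquad\text{for all }x,y\in B. \tag{1}
$$

We write $B'\preceq_x B$ if $B,B'\in\mathcal B$ both contain $x$ and $h_x(B')\le h_x(B)$.

**Definition 5 (Core).** A set $K\subseteq B$ is *stable in $B$* if

$$
|B'\setminus K|<t/2\qquad\text{for all }x\in K\text{ and all }B'\preceq_x B .
$$

The empty set is stable, and a union of stable sets is stable. Hence $B$ has a largest stable subset, which we call its *core*.

The idea behind Alg. 1 is as follows. Any two intersecting cores are nested up to fewer than $t/2$ points, which prevents chaining. A core may still touch two clusters, but then it has more points than the core of either cluster's ball. We therefore merge cores in order of cardinality.

> **Algorithm 1: Core linkage**
>
> **Input:** $X$, a scored family $(\mathcal B,h)$, and $t$.
> **Output:** A tree on $X$.
>
> 1. For each $B\in\mathcal B$, start with $K=B$. While there are $x\in K$ and $B'\preceq_xB$ with $|B'\setminus K|\ge t/2$, delete $x$ from $K$. Keep the final set $K$ if $|K|\ge t$.
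> 2. Start from the partition of $X$ into singletons. Process the kept sets in nondecreasing order of cardinality. For each set, merge all current parts that intersect it.
> 3. Output $X$ and all parts that ever appeared.

Step 1 computes the core of $B$. The final set is stable. Moreover, a point of a stable set $K^*\subseteq K$ is never deleted, because $|B'\setminus K|\le|B'\setminus K^*|$.

**Theorem 6.** *Let $m(\mathcal C_S)\ge t$ and $B_1,\dots,B_k\in\mathcal B$. Suppose that for every $i$ and every $x\in S_i$:*

*(a) $h_x(B_i)<d(x,y)$ for all $y\in S\setminus S_i$;*

*(b) $|B\setminus S|<t/2$ for all $B\preceq_xB_i$.*

*Then the output of Alg. 1 captures $\mathcal C_S$.*

**Theorem 7.** *If $|\mathcal B|\le n^2$, then Alg. 1 can be implemented in time $O(n^5)$.*

*Proof.* Fix $B$, and maintain a counter $|B'\setminus K|$ for each $B'\in\mathcal B$. Initializing the counters and updating them over at most $n$ deletions costs $O(n^3)$. The first time the counter of $B'$ is at least $t/2$, scan $B'$ and queue for deletion every $x\in K$ with $B'\preceq_xB$. Counters never decrease, so queued deletions stay valid and one scan per ball suffices. Each core thus costs $O(n^3)$. Step 2 costs $O(n^3)$ in total. ∎

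## 4 Center Proximity

This section contains our main results.

- *Positive result* (Section 4.1). For $\alpha\ge\alpha^*(\eta)$, one tree, computable in polynomial time, captures all clusterings with $(\alpha,\eta)$-center proximity and $m(\mathcal C_S)=t$.
- *Faster algorithm* (Section 4.2). For $\eta=1$ and $\alpha\ge2+\sqrt5$, time $O(n^2t)$ suffices. The algorithm of [KSB] takes time $O(n^3)$.
- *Lower bound* (Section 4.3). For $\alpha<\alpha^*(\eta)$, such a tree need not exist.
- *Known radius and lists of trees* (Section 4.4). In these variants the threshold is $2+\sqrt3$ for every $\eta\ge1$.

Solving two quadratic inequalities shows that, for $\eta\ge1$, the condition $\alpha\ge\alpha^*(\eta)$ is equivalent to

$$
(\alpha-1)^2\ge2\alpha\qquad\text{and}\qquad\eta(\alpha-1)^2\ge2(\alpha+1). \tag{2}
$$

### 4.1 Positive result under sparse noise

**Lemma 8.** *Let $\mathcal C_S$ have $(\alpha,\eta)$-center proximity. For $x\in S_i$ and $y\in S\setminus S_i$,*

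$$
r_i<\frac{\alpha+1}{(\alpha-1)^2}\,d(x,y)
\qquad\text{and}\qquad
d(x,s_i)+r_i<\frac{2\alpha}{(\alpha-1)^2}\,d(x,y).
$$

*Proof.* Let $y\in S_j$, and put $\delta=d(x,y)$, $u=d(x,s_i)$ and $v=d(y,s_j)$. Proximity gives $\alpha u<\delta+v$ and $\alpha v<\delta+u$. Hence $\max(u,v)<\delta/(\alpha-1)$, and

$$
d(s_i,s_j)\le u+\delta+v<\frac{\alpha+1}{\alpha-1}\,\delta .
$$

Proximity at a point of $S_i$ farthest from $s_i$ gives $\alpha r_i<r_i+d(s_i,s_j)$. This proves the first inequality. Adding $u<\delta/(\alpha-1)$ proves the second. ∎

For $\eta\ge1$, we use the family $\mathcal B=\{B(p,d(p,q)):p,q\in X\}$ with the scores

$$
h_x\big(B(c,\rho)\big)=\max\Big\{d(x,c)+\rho,\ \frac{2\rho}{\eta}\Big\}. \tag{3}
$$

These satisfy (1) by the triangle inequality.

**Theorem 9 (Main theorem).** *Let $\eta\ge1$ and $\alpha\ge\alpha^*(\eta)$. Given $(X,d)$, $t$ and $\eta$, Alg. 1 with the scores (3) outputs a tree in time $O(n^5)$. For every $k$ and every $S\subseteq X$, this tree captures every $k$-clustering $\mathcal C_S$ with $(\alpha,\eta)$-center proximity and $m(\mathcal C_S)=t$.*

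*Proof.* We check the hypotheses of Theorem 6. Each $B_i$ belongs to $\mathcal B$. Let $x\in S_i$ and $y\in S\setminus S_i$. By Lemma 8 and (2), both $d(x,s_i)+r_i$ and $2r_i/\eta$ are less than $d(x,y)$. This is (a).

Now let $B\preceq_xB_i$ have radius $\rho$. Since $\eta\ge1$,

$$
2\rho/\eta\le h_x(B)\le h_x(B_i)\le2r_i .
$$

So $\rho\le\eta\, r(\mathcal C_S)$, and sparsity gives (b). The running time follows from Theorem 7. ∎

### 4.2 A faster algorithm for $\eta=1$

When $\eta=1$, trimming can be avoided. Alg. 2 represents each point by $t$ nearby points, and links it to every center that is close to half of them.

> **Algorithm 2: Linkage through centers**
>
> **Input:** $(X,d)$ and $t$.
> **Output:** A tree on $X$.
>
> 1. For each $p\in X$, fix a set $T_p$ of $t$ data points nearest to $p$. Let $\rho_p=\max_{z\in T_p}d(p,z)$.
> 2. For each $x\in X$, choose $p$ minimizing $\max\{\rho_p,d(p,x)\}$. Let $\tau(x)$ be this minimum, and put $N(x)=T_p$.
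> 3. Form the complete bipartite graph on a left and a right copy of $X$. The weight $w(x,c)$ is the least $\rho\ge\tau(x)$ with $|N(x)\cap B(c,\rho)|\ge t/2$. Let $G_\rho$ be the subgraph of edges of weight at most $\rho$.
> 4. Output the singletons and the nonempty left sides of the components of all the graphs $G_\rho$.

**Theorem 10.** *The output of Alg. 2 captures every $\mathcal C_S$ that has $1$-sparse noise, has $m(\mathcal C_S)=t$, and satisfies*

$$
d(x,y)>2r_i\qquad\text{for all } i,\ x\in S_i,\ y\in S\setminus S_i. \tag{4}
$$

*In particular, it captures every clustering with $(2+\sqrt5,1)$-center proximity and $m(\mathcal C_S)=t$.*

**Theorem 11.** *Alg. 2 runs in time $O(n^2t)$.*

*Proof.* With linear-time selection, Steps 1 and 2 take time $O(n^2)$, and each weight takes time $O(t)$. The components of all the graphs $G_\rho$ can be read from a minimum spanning tree in time $O(n^2)$. ∎

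### 4.3 Lower bound under sparse noise

Theorem 9 is optimal for every $\eta$, even if the number of clusters is known and the running time is unrestricted.

**Theorem 12.** *Let $\eta>0$, $\alpha<\alpha^*(\eta)$, $t\ge15$ and $k\ge4$. There is an instance $(X,d)$ on which no tree captures all $k$-clusterings with $(\alpha,\eta)$-center proximity and $m(\mathcal C_S)=t$.*

At $\eta=1$, the parameter $t$ cannot be removed, however large $\alpha$ is.

**Theorem 13.** *For every $\alpha$, there is an instance on which no tree captures all clusterings with $(\alpha,1)$-center proximity, if $m(\mathcal C_S)$ is unrestricted.*

### 4.4 Known radius and lists of trees

Above $2+\sqrt3$, and for $\eta\ge1$, the obstruction in Theorem 12 involves clusterings of different radii. It disappears once the radius is fixed.

**Theorem 14.** *Let $\alpha\ge2+\sqrt3$ and $\eta\ge1$. Given $(X,d)$, $t$ and $r$, one can compute in time $O(n^5)$ a tree capturing all clusterings with $(\alpha,\eta)$-center proximity, $m(\mathcal C_S)=t$ and $r(\mathcal C_S)=r$.*

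*Consequently, from $(X,d)$ alone one can compute in polynomial time at most $n^3$ trees that together capture all clusterings with $(\alpha,\eta)$-center proximity.*

*Proof.* Run Alg. 1 on the balls $B(p,d(p,q))$ with $d(p,q)\le r$, using the scores $h_x(B(c,\rho))=d(x,c)+\rho$. This family contains every $B_i$. Condition (a) of Theorem 6 follows from Lemma 8, because $(\alpha-1)^2\ge2\alpha$. Condition (b) holds because every ball in the family has radius at most $r(\mathcal C_S)$. Finally, there are at most $n$ possible values of $t$ and $n^2$ possible values of $r$. ∎

**Theorem 15.** *Suppose that $\alpha<2+\sqrt3$ or $\eta<1$. There is a constant $c=c(\alpha)>1$ with the following property. For all $k\ge2$, $t\ge15$ and $r>0$, there is an instance with $O_\alpha(kt)$ points on which at least $c^{\lfloor k/2\rfloor}$ trees are needed to capture all $k$-clusterings with $(\alpha,\eta)$-center proximity, $m(\mathcal C_S)=t$ and $r(\mathcal C_S)=r$. For $\alpha<2+\sqrt3$, one can take $c=2$.*

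## 5 Center Separation

Under $(4,1)$-center separation, [KSB, Theorem 20] recovers the clustering when both $r$ and $t$ are given. Alg. 2 handles all radii in a single tree.

**Corollary 16.** *Given only $(X,d)$ and $t$, Alg. 2 outputs a tree capturing every clustering with $(4,1)$-center separation and $m(\mathcal C_S)=t$.*

*Proof.* Put $r=r(\mathcal C_S)$. Points of different clusters are more than $4r-2r=2r$ apart. So (4) holds, and Theorem 10 applies. ∎

## Appendix A: Proofs of the positive results

### Proof of Theorem 6

**Step 1: each cluster lies in a core.** Let $x\in S_i$ and $B\preceq_xB_i$. By (1), every $y\in B$ satisfies $d(x,y)\le h_x(B_i)$. By (a), $B$ therefore contains no point of $S\setminus S_i$. Then (b) gives $|B\setminus S_i|<t/2$. Thus $S_i$ is stable in $B_i$.

Let $K_i$ be the core of $B_i$. The stability of $S_i$, together with the case $B=B_i$ above, gives

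$$
S_i\subseteq K_i\subseteq B_i,\qquad B_i\cap S=S_i,\qquad |B_i\setminus S_i|<t/2. \tag{5}
$$

In particular $|K_i|\ge t$, so the algorithm keeps $K_i$.

**Step 2: intersecting cores are almost nested.** We claim that any two cores $K,K'$ satisfy

$$
K\cap K'\neq\emptyset\ \text{ and }\ |K'|\le|K|\quad\Longrightarrow\quad|K'\setminus K|<t/2. \tag{6}
$$

Let $K$ and $K'$ be the cores of $B$ and $B'$, and pick $x\in K\cap K'$. If $B'\preceq_xB$, the stability of $K$ gives $|K'\setminus K|\le|B'\setminus K|<t/2$. Otherwise $B\preceq_xB'$, and the stability of $K'$ gives $|K\setminus K'|<t/2$. Since $|K'|\le|K|$, we have $|K'\setminus K|\le|K\setminus K'|$, and (6) follows.

By (6), two kept cores that intersect share more than $t/2$ points.

**Step 3: there is no chaining.** Fix $i$. Call a kept core *early* if it is processed no later than $K_i$. An early core has at most $|K_i|$ points. Let $U$ be the union of the early cores that meet $K_i$.

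Suppose that an early core $K'$ meets $U$. Then it meets some early core $K$ that meets $K_i$. By Step 2,

$$
|K'\cap K|>t/2\qquad\text{and}\qquad|K\setminus K_i|<t/2 .
$$

So $K'$ meets $K_i$, and hence $K'\subseteq U$.

Thus every early core lies inside $U$ or is disjoint from $U$. By induction on the merges, the same holds for every part formed up to and including the processing of $K_i$. That step therefore yields a node $N_i$ with $K_i\subseteq N_i\subseteq U$.

**Step 4: $U$ meets no other cluster.** Let $K$ be an early core that meets $K_i$. It shares more than $t/2$ points with $K_i$, so by (5) it contains some $x\in S_i$. Suppose that it also contains some $y\in S_j$ with $j\ne i$.

Let $B$ be a ball with core $K$. By (a) and (1),

$$
h_x(B_i)<d(x,y)\le h_x(B)\qquad\text{and}\qquad h_y(B_j)<d(x,y)\le h_y(B).
$$

The stability of $K$ now gives $|B_i\setminus K|<t/2$ and $|B_j\setminus K|<t/2$. The sets $B_i$ and $S_j$ are disjoint by (5), so

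$$
|K|\ \ge\ |K\cap B_i|+|K\cap S_j|\ >\ \Big(|B_i|-\frac t2\Big)+\Big(|S_j|-\frac t2\Big)\ \ge\ |B_i|\ \ge\ |K_i| .
$$

This contradicts the fact that $K$ is early. Hence $U\cap S=S_i$, and so $N_i\cap S=S_i$. Since $i$ was arbitrary, the tree captures $\mathcal C_S$. ∎

### Proof of Theorem 10

Components only merge as $\rho$ grows, and $G_\rho$ is eventually connected. So the output is a tree.

Fix $i$. Condition (4) implies the following.

$(*)$ A ball of radius at most $r_i$ that meets $S_i$ contains no point of $S\setminus S_i$.

Note also that $N(x)\cup\{x\}$ lies in a ball of radius $\tau(x)$ centered in $X$.

Mark a left vertex $x$ if $\tau(x)\le r_i$ and $N(x)$ meets $S_i$. Mark a right vertex $c$ if $B(c,r_i)$ meets $S_i$.

Let $x\in S_i$. The choice $p=s_i$ shows that $\tau(x)\le r_i$. By $(*)$ and sparsity, more than $t/2$ points of $N(x)$ lie in $S_i$. Hence $x$ is marked and $w(x,s_i)\le r_i$. So all the left vertices of $S_i$ lie in one component $Q$ of $G_{r_i}$.

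Next, consider any edge $(x,c)$ of $G_{r_i}$. Then $\tau(x)\le r_i$, and $N(x)\cap B(c,r_i)$ has at least $t/2$ points. By sparsity, one of these points, say $z$, belongs to $S$. If either endpoint of the edge is marked, then $(*)$ gives $z\in S_i$, so both endpoints are marked. It follows that all vertices of $Q$ are marked.

By $(*)$, a marked left vertex that belongs to $S$ belongs to $S_i$. So the left side of $Q$ meets $S$ in exactly $S_i$.

For the last assertion, $\alpha=2+\sqrt5$ satisfies $(\alpha-1)^2=2(\alpha+1)$. Lemma 8 then gives (4). ∎

## Appendix B: Proofs of the lower bounds

We use the obstruction of Aho, Sagiv, Szymanski and Ullman [ASSU]. Given a family of clusterings and a set $Y\subseteq X$, define the *constraint graph* on $Y$ as follows. Join $x$ and $y$ if some clustering in the family puts them in one cluster and puts a point $z\in Y$ in another cluster.

**Lemma 17.** *If $|Y|\ge2$ and the constraint graph is connected, then no tree captures the whole family.*

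*Proof.* Suppose that some tree does, and let $V$ be its smallest node containing $Y$. For an edge $xy$ with witness $z$, some node contains $x$ and $y$ but not $z$. This node is a proper subset of $V$, so $x$ and $y$ lie in the same child of $V$. By connectivity, one child contains all of $Y$. This contradicts the choice of $V$. ∎

Our instances consist of points on the real line and of *leaves*. Each leaf is attached to the line by its own edge, and distances are path lengths. A *group* is a set of data points at one location. Centers satisfy the proximity inequality trivially, so we check only the other points. We assume $t\ge15$.

### Construction I: $\alpha<2+\sqrt3$, any $\eta$

For $\eta\le1$, this lower bound is already in [KSB]. We give a construction because we need it for all $\eta$.

Let $a=2+\sqrt3$, so that $a(a-2)=2a-1$. Place single points at $0$, $\pm1$ and $\pm a$. Place groups $P^\pm$ of $t-1$ points at $\pm(a-1)$. The clustering $\mathcal C^+$ consists of

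$$
\{0,1\}\cup P^+\ \text{ with center }1,\qquad P^-\cup\{-a\}\ \text{ with center }-a .
$$

The relevant distances are:

| point | own center | other center |
|---|---|---|
| $0$ | $1$ | $a$ |
| $P^+$ | $a-2$ | $2a-1$ |
| $P^-$ | $1$ | $a$ |

Every ratio equals $a>\alpha$. The smallest cluster has $t$ points, and there are only two noise points. So $\mathcal C^+$ has $(\alpha,\eta)$-center proximity. The same holds for its mirror image $\mathcal C^-$, which has the same radius.

Pick $x^\pm\in P^\pm$. The constraint graph on $\{x^-,0,x^+\}$ contains the path $x^-,0,x^+$, so it is connected.

### Construction II: $\eta\ge1$ and $2+\sqrt3\le\alpha<\alpha^*(\eta)$

Here the second inequality in (2) fails. Choose $a>\alpha$ with $\eta(a-1)^2<2(a+1)$, and put

$$
\rho=\frac{a-1}{2},\qquad L=\frac{a+1}{a-1}.
$$

Then $\rho\le\eta\rho<L$. Place single points at the nine locations

$$
0,\quad\pm1,\quad\pm(1+\rho),\quad\pm(a+1),\quad\pm(a+\rho).
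$$

Place groups $P^\pm$ of $t-1$ points at $\pm a$. Attach a set $Z$ of $t$ leaves at $0$, by edges of length $L$.

The clustering $\mathcal C^0$ consists of

$$
P^-\cup\{-(a+1)\},\qquad\{-1,0,1\}\cup Z,\qquad P^+\cup\{a+1\},
$$

with centers $-(a+1)$, $0$ and $a+1$. The points $\pm1$ and the points of $P^\pm$ are at distance $1$ from their own centers and at least $a$ from the others. A leaf is at distance $L$ from its own center and $L+a+1=aL$ from the others. The smallest cluster has $t$ points, and there are four noise points. So $\mathcal C^0$ has $(\alpha,\eta)$-center proximity.

The clustering $\mathcal C^+$ consists of

$$
\{1,1+\rho\}\cup P^+\ \text{ with center }1+\rho,\qquad P^-\cup\{-(a+\rho)\}\ \text{ with center }-(a+\rho).
$$

Each clustered point other than a center is at distance exactly $\rho$ from its own center. Its distance from the other center is at least

$$
a+1+\rho=(a-1)L+\rho>a\rho .
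$$

The smallest cluster has $t$ points, and the radius is $\rho$. The noise consists of $Z$ and six points of the line. Distinct leaves are $2L>2\eta\rho$ apart, so a ball of radius at most $\eta\rho$ contains at most one leaf. Such a ball has at most $7<t/2$ noise points. Hence $\mathcal C^+$ has $(\alpha,\eta)$-center proximity, and so does its mirror image $\mathcal C^-$.

Pick $x^\pm\in P^\pm$ and let $Y=\{x^-,-1,1,x^+\}$. Then:

- $\mathcal C^-$ joins $x^-$ to $-1$, with witness $x^+$;
- $\mathcal C^0$ joins $-1$ to $1$, with witness $x^+$;
- $\mathcal C^+$ joins $1$ to $x^+$, with witness $x^-$.

So the constraint graph is connected.

### Construction III: $\eta<1$, any $\alpha$

Let $g$ be the least integer with $2g-1>2\alpha$. Place single points at $0,1,\dots,4g$. For $1\le j\le2g$, attach $t-3$ leaves at $2j-1$ by edges of length $1$. Let $A_j$ consist of these leaves and the points $2j-2$, $2j-1$, $2j$, with center $2j-1$.

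For $1\le j\le g$, let $\mathcal C^j=\{A_j,A_{j+g}\}$. Both clusters have $t$ points and radius $1$. Each clustered point is at distance at least $2g-1>\alpha$ from the other center.

The data points are the vertices of a tree with unit edges. A ball of radius less than $1$ has diameter less than $2$, so it contains at most two of them. Hence $\mathcal C^j$ has $(\alpha,\eta)$-center proximity.

Take $Y=X$. Each $A_j$ is a clique of the constraint graph, consecutive cliques intersect, and the cliques cover $X$. So the graph is connected.

### Proof of Theorem 12

The three constructions cover all pairs with $\alpha<\alpha^*(\eta)$, and Lemma 17 applies to each. It remains to give every clustering exactly $k$ clusters.

In Constructions I and III, add $k-2$ groups of $t$ points, sufficiently far from each other and from the original instance. Make each new group a cluster in every clustering.

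In Construction II, do the same, but place two of the new groups at distance $1$ from each other. These two groups are separate clusters in $\mathcal C^\pm$. In $\mathcal C^0$ they form one cluster, of radius $1<L$.

In all cases proximity still holds. The noise, the values of $m$ and $r$, and the constraint graph on the original set $Y$ are unchanged. ∎

### Proof of Theorem 13

We modify Construction III. Put $t_j=4^{j+1}$ for $0\le j\le g$, and choose $1\le\ell_1<\dots<\ell_g<2$. For $1\le j\le g$, give each of $A_j$ and $A_{j+g}$ exactly $t_j-3$ leaves, with edges of length $\ell_j$. Then $m(\mathcal C^j)=t_j$ and $r(\mathcal C^j)=\ell_j$. Proximity holds because $\alpha\ell_j<2g-1$.

A ball of radius at most $\ell_j$ has diameter less than $4$. So it contains at most four points of the line, and leaves from at most one of the sets $A_1,\dots,A_{2g}$. It contains at most one leaf whose edge is longer than $\ell_j$. Leaves with edge length $\ell_j$ are not noise for $\mathcal C^j$. The number of noise points in the ball is therefore at most

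$$
4+\max\{1,\ t_{j-1}-3\}=t_{j-1}+1<t_j/2 .
$$

So every $\mathcal C^j$ has $(\alpha,1)$-center proximity. The constraint graph on $X$ is connected as before, and Lemma 17 applies. ∎

### Proof of Theorem 15

If $\alpha<2+\sqrt3$, use Construction I and put $g=2$. Otherwise use Construction III. In both cases we have $g$ clusterings, each with two clusters and all of the same radius. Rescale so that this radius is $r$.

Place $q=\lfloor k/2\rfloor$ copies of the instance far apart. If $k$ is odd, add one distant group of $t$ points, which is always a cluster. Choosing one of the $g$ clusterings in each copy gives $g^q$ clusterings, each with $k$ clusters. For large enough spacing, proximity holds across copies, and no ball of radius $\eta r$ meets two copies. So all these clusterings have $(\alpha,\eta)$-center proximity, smallest cluster size $t$ and radius $r$.

Fix a tree and a copy. By Lemma 17, applied to the set $Y$ of that copy, at least one of the $g$ choices for the copy occurs in no captured clustering. The tree therefore captures at most $(g-1)^q$ of the $g^q$ clusterings. The theorem follows with $c=g/(g-1)$. ∎

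## References

[ABS] P. Awasthi, A. Blum, O. Sheffet. Center-based clustering under perturbation stability. *Information Processing Letters*, 2012. arXiv:1009.3594.

[ACMTW] P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, E. Welzl. Clustering under perturbation stability in near-linear time. 2020. arXiv:2009.14358.

[AMM] H. Angelidakis, K. Makarychev, Y. Makarychev. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.

[ASSU] A. V. Aho, Y. Sagiv, T. G. Szymanski, J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM Journal on Computing*, 1981.

[BBV] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

[BH] S. Ben-David, N. Haghtalab. Clustering in the presence of background noise. *ICML*, 2014.

[BL] M.-F. Balcan, Y. Liang. Clustering under perturbation resilience. *SIAM Journal on Computing*, 2016. arXiv:1112.0826.

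[BLG] M.-F. Balcan, Y. Liang, P. Gupta. Robust hierarchical clustering. *Journal of Machine Learning Research*, 2014. arXiv:1401.0247.

[BR] Shalev Ben-David, L. Reyzin. Data stability in clustering: a closer look. *Theoretical Computer Science*, 2014.

[CD] K. Chaudhuri, S. Dasgupta. Rates of convergence for the cluster tree. *NIPS*, 2010.

[KSB] S. Kushagra, S. Samadi, S. Ben-David. Finding meaningful cluster structure amidst background noise. *ALT*, 2016.
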